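# Tight Bounds on Approximate Equilibria in Adversarial Regression with Multiple Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

When several learners deploy linear regression models, one manipulation of the test features can attack them all. Tong, Yu, Alfeld and Vorobeychik (2018) modeled this as a game and solved a convex surrogate for it. We ask how close any method can come to an equilibrium of the original game, measured by the factor by which one learner can reduce its cost by deviating. Let $\beta$ be the probability of attack. We construct games with two features in which every pure profile has factor $\Omega(1/\sqrt{1-\beta})$. We prove a matching upper bound when the weights are sign-constrained or small relative to the attack cost. For methods that, like the surrogate, use only the distance between the attacker's targets and the labels, the optimal factor is exactly $1/(1-\beta)$ for $\beta\ge3/4$ and every number of learners $n\ge 2$. An explicitly tuned ridge regression attains it. The surrogate equilibrium has no finite guarantee.

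## 1. Introduction

An attacker who reuses one input against many organizations couples their learning problems: each model changes the attack, and therefore the error of every other model. Tong et al. (2018) formalized this for linear regression as the *Multi-Learner Stackelberg Game*. The learners' costs are not convex, so they replaced them with convex surrogates. The surrogate game has a unique equilibrium, in which every learner solves least squares with a quartic penalty.

Their comparison between the two games involves an unspecified additive constant. It therefore does not say how much a learner could gain by abandoning the recommended model. Call a profile an *$\alpha$-equilibrium* if no learner can reduce its true cost by more than a factor $\alpha$. We study the smallest $\alpha$ that can be guaranteed when each test instance is attacked with probability $\beta$.

Our first contribution is a lower bound that applies to every method of choosing a pure profile. For each $n\ge2$ there are games with $n$ learners and no $\alpha$-equilibrium, symmetric or not, for $\alpha<C_n/\sqrt{1-\beta}$. At $\beta=1$ no finite factor can be guaranteed.

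Our second contribution is an upper bound of the same order in $\beta$, with a constant independent of $n$. It requires a condition on the action space that our lower-bound games satisfy.

Our third contribution concerns methods that see the attacker's target vector $z$ only through its distance $\|z-y\|$ from the labels, as the surrogate does. Every convex penalty chosen independently of the training data and the action space has an unbounded factor. In contrast, a suitable choice of ridge parameter achieves $1/(1-\beta)$ when $\beta\ge3/4$, and no method with this information does better.

**Related Work.** Stackelberg prediction games were introduced by Brückner & Scheffer (2011), and Grosshans et al. (2013) studied regression against an attacker with uncertain costs. With one learner and squared losses, the exact game can be solved efficiently (Bishop et al., 2020; Wang et al., 2021; 2022). Our Lemma 1 extends the fractional formula used in that work. With one learner, however, an equilibrium is just a minimizer, so our existence question does not arise. The closest work is Tong et al. (2018), from which we take the model and the attacker's best response. We know of no earlier multiplicative bound for their game.

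Ben-Porat & Tennenholtz (2019) and Narang et al. (2022) study other games among learners. Ridge regression is known to solve robust least squares (El Ghaoui & Lebret, 1997) and to be optimal in a different single-learner manipulation model with isotropic costs (Kaur et al., 2026). The question of the smallest achievable $\alpha$ is borrowed from congestion games; see Christodoulou et al. (2020).

## 2. Model

### 2.1 Modeling the Players

There are $n\ge2$ learners with common data $X\in\mathbb R^{m\times d}$ and $y\in\mathbb R^m$. Learner $i$ chooses $\theta_i\in\Theta$. As in Tong et al. (2018), $\Theta\subset\mathbb R^d$ is nonempty, compact and convex, and $X$ has linearly independent columns.

The attacker has a target $z\in\mathbb R^m$ and a cost coefficient $\lambda>0$. It observes the models and chooses $X'$ to minimize $\sum_i\|X'\theta_i-z\|^2+\lambda\|X'-X\|_F^2$. By the first-order condition (Tong et al., 2018, Lemma 1), its response is
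$$X^*=\Big(\lambda X+z\sum_i\theta_i^\top\Big)\Big(\lambda I+\sum_i\theta_i\theta_i^\top\Big)^{-1}.$$

Throughout, we write
$$k=n-1,\quad \delta=1-\beta,\quad w=z-y,\quad \rho=\|w\|,$$
$$r(\theta)=X\theta-y,\qquad h(\theta)=X\theta-z=r(\theta)-w.$$
Learner $i$ has attacked residual $e_i=X^*\theta_i-y$ and cost
$$c_i=\delta\|r(\theta_i)\|^2+\beta\|e_i\|^2.$$

### 2.2 Approximate Equilibria of the Game

**Definition 1 ($\alpha$-Equilibrium).** For $\alpha\ge1$, a profile in $\Theta^n$ is an $\alpha$-equilibrium if $c_i(\theta_i,\theta_{-i})\le\alpha\, c_i(\eta,\theta_{-i})$ for all $i$ and all $\eta\in\Theta$. The attacker best responds on both sides. The profile is *symmetric* if all $\theta_i$ are equal.

**Lemma 1 (Attacked Residuals).**

1. Let $G=(\theta_i^\top\theta_j)_{ij}$, and let $R$ and $E$ have columns $r(\theta_i)$ and $e_i$. Then
$$E=(R+w\mathbf 1^\top G/\lambda)(I+G/\lambda)^{-1}.\tag{1}$$
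2. Let $\lambda=1$. Suppose one learner plays $\eta$ and all others play $\theta$. Put
$$A=1+k\|\theta\|^2,\qquad \gamma=\frac{k\,\theta^\top\eta}{A},\qquad \tau=\|\eta\|^2-\gamma\,\theta^\top\eta=\|\eta-\gamma\theta\|^2+\frac{\gamma^2}{k}.$$
The attacked residual of that learner is
$$e(\eta,\theta)=w+\frac{h(\eta)-\gamma h(\theta)}{1+\tau}.\qquad\text{In particular,}\quad e(\theta,\theta)=w+\frac{h(\theta)}{1+n\|\theta\|^2}.\tag{2}$$

*Proof.* If $T$ has columns $\theta_i$, then $(\lambda I+TT^\top)^{-1}T=T(\lambda I+G)^{-1}$. Substituting into $E=X^*T-y\mathbf 1^\top$ gives (1).

For $\lambda=1$, (1) reads $(E-w\mathbf 1^\top)(I+G)=R-w\mathbf 1^\top$. Let $w+x$ be the attacked residual of the learner playing $\eta$, and $w+\bar x$ that of each opponent. Then
$$(1+\|\eta\|^2)x+k(\theta^\top\eta)\bar x=h(\eta),\qquad(\theta^\top\eta)x+A\bar x=h(\theta).$$
Eliminating $\bar x$ gives (2). ∎

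We write $c(\eta,\theta)$ for the corresponding cost. As functions of $\eta$, $\gamma$ is linear and $\tau$ is convex, with $0\le\tau\le\|\eta\|^2$. By (1), replacing $(\Theta,X,\lambda)$ with $(\Theta/\sqrt\lambda,\sqrt\lambda X,1)$ preserves all costs. We therefore take $\lambda=1$ when proving upper bounds.

## 3. Theoretical Analysis

We first show that convex penalties give no guarantee. We then determine what can be achieved by an arbitrary profile.

### 3.1 Approximation by Convex Penalties

In the surrogate equilibrium, every learner minimizes
$$\|r(\theta)\|^2+\frac{\beta(n+1)\rho^2}{2\lambda^2}\|\theta\|^4\tag{3}$$
over $\Theta$ (Tong et al., 2018, Theorem 5). The next result covers (3) and every other finite convex penalty determined by $n,\beta,\lambda,\rho$ and the dimensions.

**Theorem 1.** Fix $n\ge2$, $\beta\in(0,1)$, $\alpha\ge1$ and a convex $\varphi:\mathbb R\to\mathbb R$. There is a game with $d=m=\lambda=\rho=1$ in which no minimizer of $\|r(\theta)\|^2+\varphi(\theta)$ over $\Theta$ gives a symmetric $\alpha$-equilibrium.

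*Proof.* Take $y>0$, $z=y+1$, $\Theta=[0,T]$ and $X=y/T$, and let $T\to\infty$.

Suppose $\varphi$ is nonincreasing on $[0,\infty)$. Then the minimizer is $\theta=T$, whose cost tends to $\beta$ by (2). Deviating to $0$ costs $y^2$. Choose $y^2<\beta/\alpha$.

Otherwise $\varphi(\theta)\to\infty$ as $\theta\to\infty$. Minimizers satisfy $\varphi(\theta)\le\varphi(0)+y^2$, so they stay bounded and cost at least $\delta y^2-o(1)$. The deviation $\eta=T$ has $r(\eta)=0$, $\gamma=O(T)$ and $\tau=T^2/A$, so its cost tends to $\beta$. Choose $y^2>\alpha\beta/\delta$. ∎

### 3.2 Nonexistence of Approximate Equilibria

**Theorem 2 (Lower Bound).** For each $n\ge2$ there is $C_n>0$ such that, for every $\beta\in(0,1)$, some game with $d=m=2$ has no $\alpha$-equilibrium with
$$\alpha<\frac{C_n}{\sqrt{1-\beta}}.$$
For $\beta=1$ and every finite $\alpha$, some such game has no $\alpha$-equilibrium. In these games $\Theta$ is a polygon in the positive quadrant.

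The construction has three cost levels, of orders $1$, $\sqrt\delta$ and $\delta$. At every profile, some learner can move down a level. We first describe the polygon.

Let $M=4n^3$, $K=2nM$ and $a=1/K$, and define
$$\mathcal P=\big\{(\sigma,t):\ 1\le\sigma\le M,\quad n+a-M\le t\le K\min\{\sigma-1,1\}-3\big\}.$$
This set is compact and convex. For a profile in $\mathcal P^n$, put
$$\Sigma=\sum_j\sigma_j,\qquad O_i=\Sigma-\sigma_i,\qquad F_i=\sigma_i(\Sigma-M)-t_i.$$

**Lemma 2.**

1. Whatever the others play, learner $i$ has an action with $F_i=0$.
2. If $k+a\le O_i\le M-4$, it has such an action with $\sigma_i=1$.
3. If $F_1=\dots=F_n=0$, some learner has $\sigma_i>1$ and $k+a<O_i<M-4$.

*Proof.* (1) We have $k\le O_i\le kM$. The action $(M,0)$ gives $F_i=MO_i>0$, and $(2,K-3)$ gives $F_i\le7-4M<0$. So $F_i$ vanishes somewhere on the segment between them.

(2) Take $(1,\,1+O_i-M)$.

(3) Here $t_i=\sigma_i(\Sigma-M)$ for all $i$. Relabel so that $\sigma_1$ is largest. If $\sigma_1=1$, then $t_1=n-M$, which is infeasible. Hence $\sigma_1>1$.

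If $\Sigma\le M$, then $O_1\le M-M/n=M-4n^2$. If $\Sigma>M$, then $\sigma_1>4n^2$ and $\Sigma-M=t_1/\sigma_1<2n^2$, so $O_1<M-2n^2$. In both cases $O_1<M-4$.

Finally, suppose $O_1\le k+a$. Then $n+a-M\le t_1\le\sigma_1(\sigma_1+k+a-M)$, which rearranges to
$$(\sigma_1-1)(\sigma_1+n+a-M)\ge0.$$
Thus $\sigma_1\ge M-n-a$, and $\Sigma-M\ge-1-a$. Also $\sigma_2\le1+a$, so $t_2\ge-(1+a)^2>-2$. But feasibility requires $t_2\le Ka-3=-2$, a contradiction. ∎

*Proof of Theorem 2.* By part 3 of Lemma 2, the continuous function
$$\max_i\ \max\big\{|F_i|,\ \min\{\sigma_i-1,\ O_i-k-a,\ M-4-O_i\}\big\}\tag{4}$$
is positive on $\mathcal P^n$. By compactness it is at least some $\zeta\in(0,1]$ that depends only on $n$.

Let $\varepsilon\in(0,1/2]$, and suppose $\delta\le\varepsilon^2$. Write $p=M\sigma+t$, so that $0<p\le M^2+K$ on $\mathcal P$. Define the game by
$$\Theta=\{(\sigma,p/\lambda):(\sigma,t)\in\mathcal P\},\quad X=\begin{pmatrix}0&-\lambda\\ \sqrt\varepsilon&0\end{pmatrix},\quad y=\begin{pmatrix}0\\ \sqrt\varepsilon\end{pmatrix},\quad z=\begin{pmatrix}\lambda\\ \sqrt\varepsilon\end{pmatrix}.$$
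Then $r(\theta_i)=(-p_i,\sqrt\varepsilon(\sigma_i-1))$ and $w/\lambda=(1,0)$. As $\lambda\to\infty$ we have $G_{ij}\to\sigma_i\sigma_j$, so (1) gives $e_i\to(F_i,\sqrt\varepsilon(\sigma_i-1))$ uniformly on $\mathcal P^n$. Fix $\lambda$ so large that, at every profile,
$$\big|c_i-\big(\beta F_i^2+\varepsilon(\sigma_i-1)^2+\delta p_i^2\big)\big|\le\varepsilon^2\zeta^2/4.$$

Let $B=1+M^2+(M^2+K)^2$. Given any profile, take a learner $i$ attaining the maximum in (4).

- If $|F_i|\ge\zeta$, its cost is at least $\zeta^2/2$. Part 1 of Lemma 2 gives a deviation costing at most $B\varepsilon$.
- Otherwise $\sigma_i-1\ge\zeta$ and $k+a<O_i<M-4$. Its cost is at least $\varepsilon\zeta^2/2$. Part 2 gives a deviation costing at most $B\varepsilon^2$.

In either case it gains a factor of at least $C_n/\varepsilon$, where $C_n=\zeta^2/(2B)$.

For $0<\delta\le1/4$, take $\varepsilon=\sqrt\delta$. For $\delta=0$, take $\varepsilon$ arbitrarily small. For $\delta>1/4$ we have $C_n/\sqrt\delta<1$, and there is nothing to prove. ∎

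### 3.3 Existence of Approximate Equilibria

We match Theorem 2 under the condition
$$\theta^\top\eta\ge-\lambda-k\|\theta\|^2\qquad\text{for all }\theta,\eta\in\Theta.\tag{A}$$
It holds if each weight has a prescribed sign, as in Theorem 2. It also holds if $\|\theta\|\le2\sqrt{k\lambda}$ on $\Theta$, and hence for any fixed $\Theta$ once $n$ or $\lambda$ is large.

**Theorem 3 (Upper Bound).** If $\beta\in(0,1)$ and (A) holds, there is a symmetric $\alpha$-equilibrium with
$$\alpha=64+24\sqrt{\beta/(1-\beta)}.$$

To prepare the proof, take $\lambda=1$ and set
$$\kappa=\sqrt{\delta/\beta},\qquad L=2+\sqrt{12+6/\kappa}\ \ge\ 4+\sqrt{3/\kappa},$$
$$N(\eta,\theta)=\max\{\kappa\|r(\eta)\|,\ \|e(\eta,\theta)\|\},\qquad N(\theta)=N(\theta,\theta).$$
We have $\beta N^2\le c\le2\beta N^2$ and $2L^2\le64+24/\kappa$. So if the theorem fails, then
$$\text{every }\theta\in\Theta\text{ admits }\eta\in\Theta\text{ with }N(\eta,\theta)<N(\theta)/L.\tag{5}$$

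Assume (5) for the rest of this section. Let $\theta_*$ minimize $N(\theta)$, let $s=N(\theta_*)>0$, and let $\eta_*$ be a deviation from $\theta_*$ given by (5). Consider the convex set
$$\mathcal W=\{(\theta,H)\in\Theta\times(0,\infty):\ \kappa\|r(\theta)\|<s,\ \ \|h(\theta)+Hw\|<sH\}.$$
No point of $\mathcal W$ has $H=1+n\|\theta\|^2$, since (2) would then give $N(\theta)<s$. As $\mathcal W$ is connected, one of two cases holds:

- **Case I:** $H<1+n\|\theta\|^2$ throughout $\mathcal W$. This includes $\mathcal W=\emptyset$.
- **Case II:** $H>1+n\|\theta\|^2$ throughout $\mathcal W$.

We exclude Case I by a fixed point argument and Case II by a potential function.

**Lemma 3.** Case I is impossible.

*Proof.* Let $u_\theta=1/(1+n\|\theta\|^2)$, and define the continuous function
$$\widetilde N(\theta)=\max\Big\{\kappa\|r(\theta)\|,\ \min_{0\le u\le u_\theta}\|w+uh(\theta)\|\Big\}.$$
In Case I, $\widetilde N\ge s$ everywhere. Otherwise some $u\in(0,u_\theta]$ would give $(\theta,1/u)\in\mathcal W$. Applying this at $\eta_*$, where $\kappa\|r(\eta_*)\|<s$, shows that $\rho\ge s$.

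*Step 1: $w^\top h(\theta_*)<0$.* We have $\|w+u_{\theta_*}h(\theta_*)\|\le s\le\|w\|$, so the claim holds unless $h(\theta_*)=0$. Suppose $h(\theta_*)=0$. Then $\rho=s$. By (2), $e(\eta_*,\eta_*)$ is a convex combination of $w$ and $e(\eta_*,\theta_*)$, with weight $(1+\tau)u_{\eta_*}\in(0,1]$ on the latter. This gives $N(\eta_*)<s$, which is impossible.

*Step 2: a fixed point.* Let $\Gamma(\theta)$ consist of those $\eta\in\Theta$ for which $\kappa\|r(\eta)\|<N(\theta)/L$ and
$$\|h(\eta)-\gamma h(\theta)+Jw\|<J\,N(\theta)/L\quad\text{for some }J\ge1+\tau.\tag{6}$$
This set is nonempty by (5). It is convex because the conditions are jointly convex in $(\eta,J)$. For fixed $\eta$, the set $\{\theta:\eta\in\Gamma(\theta)\}$ is open in $\Theta$. Following Browder (1968), cover $\Theta$ by finitely many such sets and average the corresponding points $\eta$ with a partition of unity. This gives a continuous $f$ with $f(\theta)\in\Gamma(\theta)$.

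Put
$$\chi(\theta)=\max\{w^\top h(\theta),\ N(\theta)-L\widetilde N(\theta)\},$$
so that $\chi(\theta_*)<0$. Map $\theta$ to $\{f(\theta)\}$ if $\chi(\theta)<0$, to the segment $[f(\theta),\theta_*]$ if $\chi(\theta)=0$, and to $\{\theta_*\}$ if $\chi(\theta)>0$. This correspondence has a closed graph and nonempty convex values in the compact convex set $\Theta$. By Kakutani's theorem (1941) it has a fixed point $\theta$.

If $\chi(\theta)>0$, then $\theta=\theta_*$, a contradiction. If $\chi(\theta)<0$, then $\theta\in\Gamma(\theta)$. For $\eta=\theta$ we have $0<(1-\gamma)/J\le u_\theta$, so (6) gives $\widetilde N(\theta)<N(\theta)/L$, again a contradiction. Thus $\chi(\theta)=0$, and
$$\theta=(1-t)\eta+t\theta_*\qquad\text{with }\eta=f(\theta)\text{ and }0\le t<1.$$

*Step 3: a contradiction.* Let $\nu=\widetilde N(\theta)\ge\max\{s,N(\theta)/L\}$. Convexity gives $\kappa\|r(\theta)\|<\nu$, so
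$$\nu=\min_{0\le u\le u_\theta}\|w+uh(\theta)\|\le\rho.$$
Since $h$ is affine,
$$\big(1-(1-t)\gamma\big)h(\theta)=(1-t)\big(h(\eta)-\gamma h(\theta)\big)+t\,h(\theta_*).$$
By (6) and (2), the right side is a positive multiple of $\xi-w$ for some $\xi$ with $\|\xi\|<\nu\le\rho$. Its inner product with $w$ is therefore negative. We know $w^\top h(\theta)\le0$, so in fact $w^\top h(\theta)<0$ and $1-(1-t)\gamma>0$.

It follows that $\xi=w+uh(\theta)$ for some $u>0$, and $u>u_\theta$ because $\|\xi\|<\nu$. By convexity in $u$, the minimum defining $\nu$ is attained at $u_\theta$. Hence $N(\theta)=\nu$. Both terms of $\chi(\theta)$ are now negative, contradicting $\chi(\theta)=0$. ∎

For Case II, define a closed set and a potential on it:
$$\mathcal S=\{(\theta,H)\in\Theta\times\mathbb R:\ \kappa\|r(\theta)\|\le s,\ \ \|h(\theta)+Hw\|\le sH,\ \ H\ge1+n\|\theta\|^2\},$$
$$V(\theta,H)=\frac{H}{\sqrt{1+k\|\theta\|^2}}.$$

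**Lemma 4.** In Case II, let $(\theta,H)\in\mathcal S$ and $N(\eta,\theta)<s$. Put $H'=\gamma H+1+\tau$. Then $\gamma>0$, $(\eta,H')\in\mathcal S$, and $V(\eta,H')<V(\theta,H)$.

*Proof.* Condition (A) says that $\gamma\ge-k$. Suppose $\gamma\le0$, and put
$$\theta^\circ=\frac{\eta-\gamma\theta}{1-\gamma},\qquad H^\circ=\frac{1+\tau}{1-\gamma}.$$
The point $\theta^\circ$ is a convex combination of $\theta$ and $\eta$ with positive weight on $\eta$, and $h(\theta^\circ)+H^\circ w=H^\circ e(\eta,\theta)$. So $(\theta^\circ,H^\circ)\in\mathcal W$. However, the second formula for $\tau$ gives
$$(1-\gamma)^2\big(1+n\|\theta^\circ\|^2-H^\circ\big)=(k+\gamma)\Big(\|\eta-\gamma\theta\|^2-\frac{\gamma(1-\gamma)}k\Big)\ge0,$$
contrary to Case II. Thus $\gamma>0$. Now
$$h(\eta)+H'w=\gamma\big(h(\theta)+Hw\big)+(1+\tau)e(\eta,\theta)$$
shows that $(\eta,H')\in\mathcal W\subseteq\mathcal S$.

Write $q=\|\theta\|^2$, $q'=\|\eta\|^2$ and $A'=1+kq'$. Let $V$ and $V'$ be the old and new potentials. Then
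$$V\ge\frac{A+q}{\sqrt A},\qquad V'>\frac{A'+q'}{\sqrt{A'}}\ge2\sqrt{q'}.\tag{7}$$
Suppose $V'\ge V$. We will show that
$$1+\tau+\gamma\sqrt A\,V'<\sqrt{A'}\,V'.\tag{8}$$
This is a contradiction, because the left side is at least $H'$ and the right side equals $H'$.

With $x=\theta^\top\eta$, the left side of (8) is $1+q'+kx(\sqrt A\,V'-x)/A$. By (7) and $A\ge q$, this expression is increasing for $x\le\sqrt{qq'}$. It therefore suffices to check $x=\sqrt{qq'}$, where (8) becomes
$$\frac{A+q'}{\sqrt A}<V'Q,\qquad\text{with }Q=\sqrt{AA'}-k\sqrt{qq'}.$$
By Cauchy–Schwarz, $Q\ge1$. If $q'<q$, the inequality follows from $V'\ge V$ and (7). If $q'\ge q$, it follows from (7) and the identity
$$\frac{A'+q'}{\sqrt{A'}}\,Q-\frac{A+q'}{\sqrt A}=k\sqrt{q'}\Big(\sqrt{q'A}-\sqrt{qA'}\Big)\Big(1-\sqrt{\frac{qq'}{AA'}}\Big),$$
whose right side is nonnegative. ∎

*Proof of Theorem 3.* By Lemma 3 we are in Case II. It suffices to find a nonempty closed $\mathcal S'\subseteq\mathcal S$ that is preserved by the step in Lemma 4 and on which $N(\theta)\le Ls$. Indeed, $V$ has compact sublevel sets, so it attains a minimum on $\mathcal S'$. At that point (5) supplies $\eta$ with $N(\eta,\theta)<s$, and Lemma 4 decreases $V$, a contradiction.

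Applying Lemma 4 to $(\theta_*,1+n\|\theta_*\|^2)$ gives a point $(\eta_*,H_*)\in\mathcal S$ with $\|r(\eta_*)\|<s/(L\kappa)$. We use it to construct $\mathcal S'$.

*Suppose $\rho\ge2s$.* Let $\mathcal S'=\mathcal S\cap\{V\le H_*\}$. It contains $(\eta_*,H_*)$ and is preserved. From $r(\eta_*)=(h(\eta_*)+H_*w)-(H_*-1)w$ we get $\|r(\eta_*)\|\ge(H_*-1)(\rho-s)-s$. Hence
$$(H_*-1)(\rho+s)\le3(H_*-1)(\rho-s)\le3s\Big(1+\frac1{L\kappa}\Big).$$
For $(\theta,H)\in\mathcal S'$, put $\xi=w+h(\theta)/H$ and $J=H/(1+n\|\theta\|^2)$. Then $\|\xi\|\le s$ and $1\le J\le H_*$, so
$$\|e(\theta,\theta)\|=\|\xi+(J-1)(\xi-w)\|\le s\Big(4+\frac3{L\kappa}\Big)\le Ls.$$

*Suppose $\rho<2s$.* Put $U(\theta)=\|h(\theta)\|/\sqrt{1+k\|\theta\|^2}$, and let $\mathcal S'=\mathcal S\cap\{U\le(L-2)s\}$. It contains $(\eta_*,H_*)$, since $\|h(\eta_*)\|\le2s+s/(L\kappa)\le(L-2)s$. On this set, $\|e(\theta,\theta)\|\le\rho+U(\theta)\le Ls$.

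To see that $\mathcal S'$ is preserved, take a step from $\theta$ to $\eta$ and put $t=\gamma\sqrt{A/A'}>0$. We have $A'(1-t^2)=1+k\tau$, so $t<1$ and $1+\tau\le2A'(1-t)$. Since $\|e(\eta,\theta)-w\|\le3s$, (2) gives
$$U(\eta)\le t\,U(\theta)+(1-t)\,6s\sqrt{A'}.$$
Thus either $U(\eta)\le U(\theta)$, or $U(\eta)\le6s\sqrt{A'}$. In the second case we also use $U(\eta)\le s(2+1/\kappa)/\sqrt{A'}$, which follows from $\kappa\|r(\eta)\|<s$. Multiplying the two bounds gives
$$U(\eta)^2\le s^2(12+6/\kappa)=(L-2)^2s^2.\qquad∎$$

## 4. Computing an Approximate Equilibrium

Theorem 3 is nonconstructive and uses the whole target vector. We now give explicit rules that use only $\rho$ and do not need (A). Take $\lambda=1$ and consider the ridge path
$$\theta_\mu=\arg\min_{\theta\in\Theta}\ \|r(\theta)\|^2+\mu\|\theta\|^2,$$
where $\theta_\infty$ is the point of least norm in $\Theta$. Minimizers are unique and $\Theta$ is compact, so the path is continuous on $[0,\infty]$. For $\theta=\theta_\mu$, write
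$$r=r(\theta),\qquad \ell=\|r\|,\qquad b=\frac{n\|\theta\|^2}{1+n\|\theta\|^2},\qquad\Lambda=\frac{k+2(1-b)}{1+k\|\theta\|^2}.$$
By (2), $e(\theta,\theta)=(1-b)r+bw$, so $c(\theta,\theta)\le\max\{\ell,\rho\}^2$.

Let $v=w-r$. For a deviation $\eta\in\Theta$, put
$$x=\theta^\top(\eta-\theta),\qquad u=\frac1{1+\tau},\qquad b'=1-u+u\gamma,\qquad D=\delta+\beta u^2\le1.$$

**Lemma 5 (Cost of a Deviation).** Let $\beta\in(0,1)$.

1. $b'-b\ge u\Lambda x$.
2. If $\mu<\infty$, then $c(\eta,\theta)\ge\delta\big(\ell^2-2\mu x+\beta\|r+b'v\|^2/D\big)$.
3. If $x\ge0$ and $\ell\le\rho$, then $\gamma\ge0$ and $c(\eta,\theta)\ge\frac{\delta\beta}{D}\big((1-u)\rho+u\gamma(\rho-\ell)\big)^2$.

*Proof.* The function $(b'-b)/u=\gamma+(1-b)\tau-b$ is convex in $\eta$. At $\eta=\theta$ it vanishes and has gradient $\Lambda\theta$. This proves part 1.

Let $\Delta=r(\eta)-r$. Equation (2) can be written in two ways:
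$$e(\eta,\theta)=(r+b'v)+u\Delta=\big((1-u)w+u\gamma v\big)+u\,r(\eta).$$
For any vector $p$, completing the square gives
$$\min_\xi\ \delta\|\xi\|^2+\beta\|p+u\xi\|^2=\delta\beta\|p\|^2/D.\tag{9}$$
Optimality of $\theta_\mu$ gives $r^\top\Delta\ge-\mu x$, so $\|r(\eta)\|^2\ge\ell^2-2\mu x+\|\Delta\|^2$. Applying (9) with $\xi=\Delta$ proves part 2.

For part 3, $x\ge0$ implies $\theta^\top\eta\ge0$, so $\gamma\ge0$. Apply (9) with $\xi=r(\eta)$, and use the triangle inequality on $p=(1-u+u\gamma)w-u\gamma r$. ∎

**Theorem 4.** Let $3/4\le\beta<1$. The scalar equation
$$\mu=\beta\,b\,\Lambda\,\max\{\rho^2-\ell^2,\,0\},\tag{10}$$
with right side evaluated at $\theta_\mu$, has a solution in $[0,(n+1)\rho^2]$. For every solution, the profile in which all learners play $\theta_\mu$ is a $\frac1{1-\beta}$-equilibrium. This holds simultaneously for all $z$ with $\|z-y\|=\rho$.

*Proof.* The right side of (10) is continuous and takes values in $[0,(n+1)\rho^2]$, so a solution exists. Let $\theta=\theta_\mu$. We must show that $c(\eta,\theta)\ge\delta\,c(\theta,\theta)$ for all $\eta\in\Theta$.

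If $\ell\ge\rho$, then $\mu=0$ and $c(\eta,\theta)\ge\delta\ell^2\ge\delta\,c(\theta,\theta)$. So assume $\ell<\rho$, and put
$$j=b'-b,\qquad Y=\|r+b'v\|^2-2bj(\rho^2-\ell^2),\qquad Z=\|r+bv\|^2-\ell^2.$$
Then $c(\theta,\theta)=\ell^2+\beta Z$. Using $\rho^2-\ell^2=2r^\top v+\|v\|^2$, we obtain
$$\begin{aligned}Y-Z&=\ell^2+2j(1-2b)\,r^\top v+j^2\|v\|^2,\\ Y-(1-b')Z&=\ell^2+2\big((1-b)j+b^2\big)r^\top v+(j^2+b^2b')\|v\|^2.\end{aligned}$$

An expression $\ell^2+2p\,r^\top v+p'\|v\|^2$ is nonnegative whenever $p^2\le p'$. So the first line is always nonnegative. The second is nonnegative when $j\ge0$, because convexity of the square gives
$$\big((1-b)j+b\cdot b\big)^2\le(1-b)j^2+b^3\le j^2+b^2b'.$$
Interpolating between the two lines yields
$$Y\ge Z\ \text{ always},\qquad Y\ge uZ\ \text{ if }j\ge0\text{ and }1-b'\le u\le1.\tag{11}$$

We distinguish three kinds of deviation.

1. *$x\le0$.* Then $\Lambda x\le u\Lambda x\le j$. Part 2 of Lemma 5, with (10) and (11), gives
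$$c(\eta,\theta)\ge\delta(\ell^2+\beta Y)\ge\delta\,c(\theta,\theta).$$

2. *$x>0$ and $u\ge\delta/\beta$.* Then $j\ge u\Lambda x>0$, and $\gamma\ge0$ gives $u\ge1-b'$. Also $D-u=(1-u)(\delta-\beta u)\le0$. The same three facts give
$$c(\eta,\theta)\ge\delta(\ell^2+\beta Y/u)\ge\delta\,c(\theta,\theta).$$

3. *$x>0$ and $u<\delta/\beta$.* Then $D\le\delta+\delta^2/\beta=\delta/\beta$. Since $\delta\le1/4$, part 3 of Lemma 5 gives
$$c(\eta,\theta)\ge\beta^2(1-u)^2\rho^2\ge(\beta-\delta)^2\rho^2\ge\delta\rho^2\ge\delta\,c(\theta,\theta).\qquad∎$$

Each learner can locate the same root of (10) by bisection, solving one convex ridge problem per step. The minimizer of (3) also lies on the ridge path, at $\mu=\beta(n+1)\rho^2\|\theta\|^2$. The unbounded factor in Theorem 1 is thus removed by changing only the equation for $\mu$.

A simpler rule, in the spirit of Morozov's discrepancy principle (1966), covers all attack probabilities.

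**Theorem 5.** Let $\beta\in(0,1)$ and $\tilde\ell=\sqrt\beta\,b(\rho-\ell)$. Take $\mu=0$ if $\ell\ge\tilde\ell$ at $\mu=0$. Failing that, take $\mu=\infty$ if $\ell\le\tilde\ell$ at $\mu=\infty$. Otherwise take a finite $\mu$ with $\ell=\tilde\ell$, which exists by continuity. Then $\theta_\mu$ gives a symmetric $\frac{2}{1-\sqrt\beta}$-equilibrium for all $z$ with $\|z-y\|=\rho$.

*Proof.* Let $\nu=\max\{\ell,\tilde\ell\}$. Since $\|e(\theta,\theta)\|\le\ell+b(\rho-\ell)$,
$$c(\theta,\theta)\le\delta\nu^2+(1+\sqrt\beta)^2\nu^2=2(1+\sqrt\beta)\nu^2.$$
It suffices to show $c(\eta,\theta)\ge\delta\nu^2$, and we may assume $\nu>0$.

If $\mu=0$, or if $\mu<\infty$ and $x\le0$, then $\nu=\ell$ and part 2 of Lemma 5 gives the bound. In the remaining cases $x\ge0$; for $\mu=\infty$ this is the optimality condition of the least-norm point. Moreover $\nu=\tilde\ell>0$, so $\ell<\rho$. Parts 1 and 3 then give
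$$c(\eta,\theta)\ge\delta\beta\,b'^2(\rho-\ell)^2\ge\delta\nu^2.\qquad∎$$

## 5. Robustness Analysis

The profiles of Section 4 are robust to the direction of the attack: one profile serves every target at distance $\rho$. We now show that Theorem 4 is the best guarantee with this property, even if asymmetric profiles are allowed.

**Theorem 6.** Let $n\ge2$, $\beta\in(0,1)$ and $1\le\alpha<1/(1-\beta)$. There are two games with $d=m=1$, differing only in the sign of $z-y$, that have no common $\alpha$-equilibrium.

*Proof.* Take $X=y=\lambda$, $\Theta=[1-1/\lambda,\,1+1/\lambda]$ and $z=y\pm\lambda/n$. Then $r_i=r(\theta_i)$ ranges over $[-1,1]$. As $\lambda\to\infty$, (1) gives $e_i=r_i\pm1+o(1)$ uniformly, and so
$$c_i=r_i^2\pm2\beta r_i+\beta+o(1).$$
For any profile, one of the two signs gives $c_1\ge\beta-o(1)$. In that game, deviating to $r_1=\mp\beta$ costs $\beta(1-\beta)+o(1)$. For large $\lambda$ the ratio exceeds $\alpha$. ∎

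The same calculation applies to expected costs when the profile is drawn at random without knowledge of the sign.

## 6. Conclusion

We have bounded how well equilibria of the multi-learner regression game can be approximated. The worst-case factors are as follows.

| Method | Lower bound | Upper bound |
|---|---|---|
| Fixed convex penalty, including (3) | unbounded | none |
| Any rule seeing $z$ only through $\rho$, for $\beta\ge3/4$ | $1/(1-\beta)$ | $1/(1-\beta)$ |
| The same, for $\beta<3/4$ | $1/(1-\beta)$ | $2/(1-\sqrt\beta)$ |
| Any pure profile, under (A) | $C_n/\sqrt{1-\beta}$ | $64+24\sqrt{\beta/(1-\beta)}$ |

Under (A), for fixed $n$ and $\beta\to1$, knowing the direction of the attack therefore improves the best factor from order $(1-\beta)^{-1}$ to order $(1-\beta)^{-1/2}$, and no further improvement is possible.

Three questions remain open. Without (A), we show only that the exponent for arbitrary profiles lies between $1/2$ and $1$. We have not determined how the best constant $C_n$ depends on $n$. For $\beta<3/4$, our bounds for rules that use only $\rho$ differ by the factor $2(1+\sqrt\beta)<4$.
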